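# Limits of Cooperative Edge Caching with Dynamic Clusters and a Fixed Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative edge caching lets a user collect coded segments from several nearby base stations. Zhang *et al.* optimize the placement for one network state and recommend changing the cluster size as the backhaul delay changes. The best placement then changes too. This paper studies what fraction of the optimal delay reduction a *single* placement can guarantee in *all* states, when clusters contain at most $K$ stations. We use their delay model, with finely divisible files and with the cluster size allowed to be randomized between two consecutive values. For placements that ignore station locations, the worst-case fraction over all libraries is exactly $\frac12(1+1/\sqrt K)$ for every $K\le64$. The fraction $1-1/e$ can be guaranteed in all states at once if and only if $K\le14$. The formula fails at $K=100$, and the fraction is $(1+o(1))\ln\ln K/\ln K$ as $K\to\infty$. Both matching impossibility bounds allow arbitrary coding across files and need only the backhaul delay to vary. In a Poisson network, stationary location-aware placements improve the asymptotic guarantee by at most a factor $4/\pi$. We also construct, for every library, the best fixed placement among those that store the same coded fractions at all stations.

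## 1 Introduction

Caching at small base stations (SBSs) saves the delay of the backhaul. When a user can reach several SBSs, coding lets their caches act as one larger cache, at the price of longer radio links. Zhang *et al.* [1] derived a delay formula for this tradeoff. For a given backhaul delay and a suitable cluster size, they proposed a greedy placement and stated that it attains a fraction $1-1/e$ of the optimal delay reduction. They also concluded that clusters should be large when the backhaul is congested and small when it is idle.

This conclusion hides a cost. A cluster can be resized at any request, but the caches are filled in advance. With small clusters it is best to store a few files whole, and with large clusters it is best to store small parts of many files. Following the optimum therefore means rewriting the caches over the backhaul as congestion arrives. Without rewriting, a placement that is optimal in one state can retain as little as $1/K$ of the optimal delay reduction in another, where $K$ is the largest cluster size.

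This paper investigates how far the guarantee of [1] can be strengthened from one state to all states. Let $r_K$ be the largest fraction of the optimal delay reduction that, for every library, some fixed placement of the type used in [1] retains in every state. The cluster size and the bandwidth allocation remain free to follow the state. As in the abstract, files are finely divisible and the cluster size may be randomized between consecutive values.

Our contributions are the following.

1. **Exact guarantee.** We prove that $r_K=\frac12(1+1/\sqrt K)$ for $K\le64$, and that $r_K\ge1-1/e$ if and only if $K\le14$ (Proposition 3). This covers the cluster sizes below ten that [1] regards as practical. The upper bound uses two backhaul delays and holds for every code that ignores SBS locations (Proposition 2).
2. **No constant guarantee for large clusters.** Although this formula tends to $1/2$, we prove that $r_K=(1+o(1))\ln\ln K/\ln K$ (Proposition 4). The upper bound holds for the rates of [1] with rank-independent interference. Up to a factor $4/\pi$, it extends to all stationary placements, including those that use locations and code across files.
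3. **Best placement for a given library.** Among placements of the type used in [1], we find the least cache size that retains any prescribed fraction in all states, and a placement attaining it (Proposition 1).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 solves the problem for a given library. Sections 5 and 6 treat the worst case for moderate and large clusters. Section 7 gives examples and Section 8 concludes.

## 2 Literature Review

Earlier work on coded placement can be grouped by what is known when the caches are filled.

In the first group, the access pattern is known. Shanmugam *et al.* [2] optimize the placement for given user–helper links. Altman *et al.* [3] show that coding improves on random uncoded storage in the plane. Chen *et al.* [4] divide each cache between replicated and diverse contents, and Zhang *et al.* [1] optimize the placement jointly with the bandwidth allocation.

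In the second group, access varies and an average is optimized. The works [5], [6], [7] assume a known distribution for the number of reachable SBSs. Mixed-timescale designs [8], [9] combine slow cache control with fast precoding or clustering to minimize a long-term cost. An optimal average does not bound the loss in each state.

The closest coding results concern priority encoding transmission [10] and symmetric multilevel diversity coding [11]. They determine the storage needed when each message must be decodable from a *prescribed* number of packets. Our layered placements are codes of this kind. The telescoping entropy argument in Lemma 5 also comes from that literature and rests on Han's inequality [12]. Seeking one solution for a family of concave objectives goes back at least to Goel and Estrin [13] in network design. Our selection of tangent lines in Lemma 3 resembles the pruning of cable types in buy-at-bulk algorithms [14].

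The new element here is that the decoding thresholds must be *chosen* to compete with a placement re-optimized for each state. To our knowledge, neither the exact nor the asymptotic value of this guarantee was known. Our proofs do not use the submodularity analysis of [1].

## 3 System Model and Formulation

Throughout, $K\ge2$, $y^+=\max(y,0)$, and $H_k=\sum_{j=1}^k1/j$.

### 3.1 Coded Placement

The SBSs form a Poisson point process of density $\rho$ in the plane. File $f$ has popularity $q_f>0$, with $\sum_fq_f=1$, and size $s_f$ measured in units of one cache. As in [1], an *identical placement* $x$ stores a fraction $x_f\in[0,1]$ of file $f$ at every SBS, using an ideal fountain code. Its size is $|x|=\sum_fs_fx_f$. The $k$ nearest SBSs together supply the average fraction

$$h_k=\sum_fq_f\min(1,kx_f).\tag{1}$$

Lay the files along $[0,\infty)$ as intervals of length $s_f$, in nonincreasing order of $q_f/s_f$. Let $p(u)=q_f/s_f$ on the interval of file $f$, and $p(u)=0$ beyond the library. Define

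$$Q(u)=\int_0^up(v)\,dv,\qquad U(y)=\min\{u:Q(u)\ge y\}.$$

The function $Q$ is concave, and $Q(u)$ is the largest popularity that fits into space $u$. Hence $h_k\le Q(k)$ whenever $|x|\le1$. For any one $k$, equality is attained by storing the part $[0,k]$ of the library at fraction $1/k$.

### 3.2 Delivery and Delay

Let $\Omega_k$ be the average fraction of a file delivered from the cache of the $k$th nearest SBS. Let $\Omega_{K+1}$ be the fraction fetched over the backhaul. With the optimal bandwidth allocation, the delay in [1, Sec. 4.2] is

$$D=\Big(\sum_{k=1}^Ka_k\Omega_k+a_1\Omega_{K+1}\Big)^2+B\,\Omega_{K+1}.\tag{2}$$

Here $B$ is the backhaul delay, and $a_k^2$, written $\bar SL/(W\tau_k)$ in [1], is the radio delay when all traffic uses rank $k$. Formula (2) comes from a mean-load, high-SINR approximation. We take it as the definition of delay.

A *state* $\sigma$ is any choice of $B>0$ and $0<a_1\le\dots\le a_K$. When the interference level is the same at all ranks, [1, Lemma 1] gives

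$$a_k=a_1\,(1-H_{k-1}/\Lambda)^{-1/2},\qquad\Lambda>H_{K-1}.\tag{3}$$

The constant $\Lambda$ collects the physical parameters. The condition on it says only that all $K$ rates are positive.

Put $\delta_k=a_{k+1}-a_k$ and $t=1-\Omega_{K+1}$. Whatever the $k$ nearest caches cannot supply must come from farther caches or from the backhaul. Thus

$$\sum_{j=1}^{K+1}\Omega_j\ge1,\qquad t\le h_K,\qquad\sum_{j=k+1}^K\Omega_j\ge(t-h_k)^+\quad(k<K).\tag{4}$$

By summation by parts, the bracket in (2) is at least $a_1+\Psi(t)$, where

$$\Psi(t)=\sum_{k<K}\delta_k(t-h_k)^+.$$

Nearest-first delivery with cluster size $k$ attains this bound at $t=h_k$. Choosing the size $k$ or $k+1$ at random attains it at every $t\in[h_k,h_{k+1}]$. Values $t<h_1$ are never useful. The delay without caching is $a_1^2+B$, so the best delay reduction, or *gain*, of the placement is

$$G_\sigma=\max_{0\le t\le h_K}\big[Bt-2a_1\Psi(t)-\Psi(t)^2\big].\tag{5}$$

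We have relaxed [1] in two ways: the $x_f$ are real, and the cluster size may be randomized. Our achievability results use both relaxations. If every file has at least $N$ segments, rounding down to whole segments lowers $h_k$ by at most $k/N$. Our impossibility proofs compare only with a deterministic cluster size $k$ and stored fractions $0$ or $1/k$.

### 3.3 General Placements

The impossibility results cover a wider class. Let the files $W_f$ be independent, with entropies $s_f$. In a *general placement*, each SBS stores an arbitrary function of the library, of entropy at most $1$. The functions may be random and may depend on the SBS positions, but they are chosen independently of the file contents. Entropy $\mathsf H$ and mutual information $\mathsf I$ are computed for fixed positions and functions, and $\mathbb E$ averages over these.

Let $Z_k$ be the cache of the $k$th nearest SBS to the origin, and let $Z^k=(Z_1,\dots,Z_k)$. Define

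$$h_k=\sum_f\frac{q_f}{s_f}\,\mathbb E\,\mathsf I(W_f;Z^k).\tag{6}$$

Delivery is unicast and users have no caches. A user who decodes $W_f$ must therefore receive at least $\mathsf H(W_f\mid Z^k)$ from outside the $k$ nearest caches. Hence (4) still holds, and (5) bounds the gain from above. We credit a general placement with the full value (5).

A general placement is *location-independent* if the storage functions of the $K$ nearest SBSs are exchangeable in law. Identical placements belong to this class, and for them (6) reduces to (1). A general placement is *stationary* if the SBS process, marked with the storage functions, has a translation-invariant law.

We use two standard consequences of independence. For disjoint sets of files $V,V'$ and any $Z$,

$$\mathsf I(V;Z)\le\mathsf I(V;Z\mid V'),\qquad\mathsf I(V;Z)+\mathsf I(V';Z)\le\mathsf I(V,V';Z).\tag{7}$$

### 3.4 Problem Formulation

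Let $G^*_\sigma$ be the largest gain in state $\sigma$ over identical placements of size at most $1$. It is the gain of an operator who can rewrite the caches for free. For $0<r\le1$, call a placement *$r$-robust* if $G_\sigma\ge rG^*_\sigma$ in every state. For a given library, the problem is

$$\text{(P1)}\qquad\max\ r\quad\text{s.t. some identical placement with }|x|\le1\text{ is }r\text{-robust}.$$

The guarantee $r_K$ is the infimum of the value of (P1) over all libraries.

## 4 Optimal Fixed Placement

This section reduces the continuum of states to $K$ constraints and then solves (P1).

### 4.1 Reduction to Hit Ratios

**Lemma 1.** An identical placement, of any size, is $r$-robust if and only if $h_k\ge rQ(k)$ for $k=1,\dots,K$.

*Proof.* Suppose the inequalities hold, and fix a state. Let $h'$, $t'$ and $\Psi'$ belong to a solution attaining $G^*_\sigma$. Since $h'_k\le Q(k)$, we have $h_k\ge rh'_k$ for all $k$. Thus $t=rt'$ is feasible in (5), and $\Psi(t)\le r\Psi'(t')$. As $r^2\le r$, this gives $G_\sigma\ge rG^*_\sigma$.

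Conversely, take $B=1$, with $a_j=1$ for $j\le k$ and $a_j=2$ for $j>k$. Then (5) gives $G_\sigma=h_k$, and so $G^*_\sigma=Q(k)$. ∎

Let $P$ interpolate $Q$ linearly at $0,1,\dots,K$, and set $P(u)=Q(K)$ for $u\ge K$. Then $P$ is concave and $P\le Q$. The next lemma turns a polygon lying above $P$ into a placement.

**Lemma 2.** Let $\ell_i(u)=z_{i-1}+\beta_iu$, for $i=1,\dots,m+1$, be lines with $\ell_i\ge P$, $0=z_0\le\dots\le z_m\le1$ and $\beta_{m+1}=0$. Suppose that $\ell_i(k_i)=\ell_{i+1}(k_i)$ at real points $1\le k_1\le\dots\le k_m$. Then, with $k_{m+1}=\infty$, there is an $r$-robust identical placement of size

$$\sum_{i=1}^mU(rz_i)\Big(\frac1{k_i}-\frac1{k_{i+1}}\Big).\tag{8}$$

*Proof.* Define a profile by $\xi(u)=1/k_i$ on $(U(rz_{i-1}),U(rz_i)]$ and $\xi(u)=0$ beyond $U(rz_m)$. Its integral is (8). Put $k_0=0$. Since $z_i-z_{i-1}=k_i(\beta_i-\beta_{i+1})$, for $k_{j-1}\le k\le k_j$ we have

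$$\int p\,\min(1,k\xi)=r\sum_i(z_i-z_{i-1})\min(1,k/k_i)=r\ell_j(k)\ge rP(k).\tag{9}$$

Let $x_f$ be the average of $\xi$ over the interval of file $f$. This preserves the size. By Jensen's inequality, $h_k$ is at least the left side of (9). Lemma 1 completes the proof. ∎

### 4.2 Minimum Cache Size

**Proposition 1.** Let $z_k=(k+1)Q(k)-kQ(k+1)$ for $0\le k<K$, and let $z_K=Q(K)$. The least size of an $r$-robust identical placement is

$$\mu(r)=\sum_{k=1}^{K-1}\frac{U(rz_k)}{k(k+1)}+\frac{U(rz_K)}K.\tag{10}$$

*Proof.* Apply Lemma 2 with $k_i=i$ to the $K+1$ pieces of $P$, whose intercepts are the $z_k$. This gives size $\mu(r)$. For this profile $\xi$, (9) is an equality at $k=1,\dots,K$.

For optimality, put $n_k=U(rz_k)$. Let $p_k>0$ be the left limit of $p$ at $n_k$, or $p(0^+)$ if $n_k=0$. Choose $\lambda_1,\dots,\lambda_K$ so that $\sum_{j\le k}j\lambda_j=1/p_k$. These multipliers are nonnegative because $p_k$ is nonincreasing. For fixed $u$, consider the concave function

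$$y\mapsto p(u)\sum_k\lambda_k\min(1,ky)-y,\qquad0\le y\le1.$$

Its slope is $p(u)/p_k-1$ on $(\frac1{k+1},\frac1k)$ for $k<K$, and $p(u)/p_K-1$ on $(0,\frac1K)$. It is therefore maximized at $1/k$ when $n_{k-1}<u<n_k$, and at $0$ when $u>n_K$. In each case the maximizer is $\xi(u)$. Integrating over $u$ shows that every identical placement satisfies

$$\sum_k\lambda_kh_k-|x|\le\sum_k\lambda_k\,rQ(k)-\mu(r).$$

If $x$ is $r$-robust, Lemma 1 now gives $|x|\ge\mu(r)$. ∎

Since $\mu$ is continuous and increasing, Algorithm 1 solves (P1). It needs no information about rates, load or backhaul.

> **Algorithm 1: Optimal fixed placement**
> 1. Sort the files by $q_f/s_f$ and compute $z_0,\dots,z_K$.
> 2. Find the largest $r\le1$ with $\mu(r)\le1$.
> 3. Assign fraction $1/k$ to the part $(U(rz_{k-1}),U(rz_k)]$ of the library, for $k=1,\dots,K$, and $0$ to the rest.
> 4. Return the average fraction $x_f$ of each file.

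*Remark.* Since $U(z_k)\le k$, we have $\mu(1)\le H_K$. A fixed cache that is $H_K$ times larger therefore loses nothing in any state. This factor, which is the storage sum of [10], cannot be reduced. Indeed, for $K$ unit files with $q_f\propto\eta^f$ and $\eta\le1/K$, we have $U(z_k)=k(1-\eta)$ for $k<K$. Hence $\mu(1)\to H_K$ as $\eta\to0$.

## 5 Worst-Case Guarantee Analysis

We first bound $r_K$ using an idle and a congested backhaul. We then show that, for $K\le64$, all the other states together do not lower the worst-case guarantee.

### 5.1 A Limit from Two States

**Proposition 2.** Fix any rates with $a_1<a_2$, and let $0<\eta<1$. There are a library and two backhaul delays such that every location-independent placement satisfies

$$\frac{G_\sigma}{G^*_\sigma}\le\frac{1+1/\sqrt K}{2-\eta}$$

in one of the two states. In particular, $r_K\le\frac12(1+1/\sqrt K)$ for every $K$.

*Proof.* Take $K$ files of size $1$, with $q_1=1/\sqrt K$ and $q_f=1/(K+\sqrt K)$ for $f\ge2$. Put $v=\mathbb E\,\mathsf H(Z_1\mid W_1)$. Then $\mathbb E\,\mathsf I(W_1;Z_1)\le1-v$. By (7) and exchangeability,

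$$\sum_{f\ge2}\mathbb E\,\mathsf I(W_f;Z^k)\le\mathbb E\,\mathsf H(Z^k\mid W_1)\le kv.$$

Substituting into (6) gives

$$\sqrt K\,h_1\le1-v+\frac v{\sqrt K+1},\qquad h_K\le\frac1{\sqrt K}+\frac{\sqrt K\,v}{\sqrt K+1}.$$

Adding, we obtain $\sqrt K\,h_1+h_K\le1+1/\sqrt K$.

In the idle state let $B=2a_1\delta_1$. Then (5) gives $G_\sigma=Bh_1$, so $G_\sigma/G^*_\sigma=\sqrt K\,h_1$.

In the congested state let $B=(a_K^2-a_1^2)/\eta$. Storing $1/K$ of every file and using cluster size $K$ gives $G^*_\sigma\ge B-(a_K^2-a_1^2)=(1-\eta)B$. Since $G_\sigma\le Bh_K$, the ratio is at most $h_K/(1-\eta)$.

If both ratios are at least $r$, then $(2-\eta)r\le1+1/\sqrt K$. ∎

### 5.2 A Tangent Construction

Formula (10) is hard to bound directly, because $U(rz_k)$ may depend on a distant part of the library. We avoid this by choosing a polygon in which each storage layer ends at a point of tangency. For $0<r<1$ and $0<\theta\le1$, define

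$$g_r(\theta)=\Big[\big(\sqrt{r(1-\theta)}-\sqrt{(1-r)\theta}\,\big)^+\Big]^2.$$

This function is nonincreasing, is at most $r$, and vanishes for $\theta\ge r$.

**Lemma 3.** For every library and every $0<r<1$, there are $m\ge1$ and $\theta_1,\dots,\theta_{m-1}\in(0,1]$ with $\prod_i\theta_i\ge1/K$ such that

$$\mu(r)\le r+\sum_{i=1}^{m-1}g_r(\theta_i).\tag{11}$$

*Proof.* The proof has three steps.

**(1) Choice of lines.** Start with the horizontal line of height $P(K)$, which touches $P$ at $K$. Given a line with intercept $z>0$, let $n>0$ solve $P(n)=rz$. Take as the next line the extension of a piece of $P$ containing $n$. Its intercept lies in $[0,rz]$. Its slope is strictly larger than that of the previous line, since it starts lower and is at least as high at the previous point of contact. As $P$ has finitely many pieces, the process reaches intercept $0$ and stops.

Number the lines in reverse order as $\ell_i(u)=z_{i-1}+\beta_iu$, for $i=1,\dots,m+1$. Line $\ell_i$ touches $P$ at a point $n_i$, where $n_{m+1}=K$ and

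$$\ell_i(n_i)=P(n_i)=rz_i\qquad(i\le m).$$

Let $\ell_i$ and $\ell_{i+1}$ meet at $k_i$. Both lines lie above $P$, so $n_i\le k_i\le n_{i+1}$. In particular, $k_m\le K$. The line $\ell_1$ passes through the origin, so it coincides with $P$ on $[0,1]$. Hence $k_1\ge1$.

Put $\theta_i=k_i/k_{i+1}$ for $i<m$, and $\theta_m=0$. Then $\prod_{i<m}\theta_i=k_1/k_m\ge1/K$. Since $P\le Q$, we have $U(rz_i)\le n_i$, and Lemma 2 gives

$$\mu(r)\le\sum_{i=1}^m(1-\theta_i)\frac{n_i}{k_i}.\tag{12}$$

**(2) Relations between neighboring layers.** Define

$$v_i=\ell_i(k_i),\qquad b_i=\frac{z_i}{v_i},\qquad w_i=\frac{z_{i-1}}{\beta_ik_i}.$$

Then $b_m=1$ and $w_1=0$. For $i<m$, we have $\beta_{i+1}k_i=v_i(1-b_i)>0$, and therefore

$$w_{i+1}=\theta_i\,\frac{b_i}{1-b_i}.\tag{13}$$

Also $\beta_i(k_i-n_i)=v_i(1-rb_i)$ and $v_i=\beta_ik_i(1+w_i)$. These give

$$\frac{n_i}{k_i}=rb_i-(1-rb_i)\,w_i.\tag{14}$$

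We claim that

$$(1-\theta_i)(1-rb_i)\ge1-r.\tag{15}$$

For $i=m$ this is an equality. For $i<m$, the inequality $k_i\le n_{i+1}$ yields

$$v_i\le\ell_{i+1}(n_{i+1})=rz_{i+1}\le rv_{i+1}=rv_i\Big(b_i+\frac{1-b_i}{\theta_i}\Big).$$

Thus $\theta_i(1-rb_i)\le r(1-b_i)$, which is (15).

**(3) Summation.** Substitute (14) into (12), and then use (15) and (13):

$$\mu(r)\le r+\sum_{i<m}\Big[r(1-\theta_i)\,b_i-(1-r)\theta_i\,\frac{b_i}{1-b_i}\Big].$$

Each bracket has the form $Ab-Cb/(1-b)$ with $A,C\ge0$ and $0<b<1$. It is nonpositive if $A\le C$. In all cases it equals $A+C-A(1-b)-C/(1-b)$, which is at most $(\sqrt A-\sqrt C)^2$. Hence the bracket is at most $g_r(\theta_i)$. ∎

Lemma 3 charges $r$ for one layer and $g_r(\theta_i)$ for each step between layers. For moderate $K$, one long step costs at least as much as any sequence of shorter ones.

**Lemma 4.** Let $1/8\le\epsilon<1$ and $r=(1+\epsilon)/2$. If $\theta_1,\theta_2\in(0,1]$ and $\theta_1\theta_2\ge\epsilon^2$, then

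$$g_r(\theta_1)+g_r(\theta_2)\le g_r(\theta_1\theta_2).$$

*Proof.* Write $g=g_r$. If either argument is at least $r$, the claim follows from monotonicity. So assume that both are below $r$. On $(0,r]$,

$$g(\theta)=r-\epsilon\theta-\sqrt{1-\epsilon^2}\,\sqrt{\theta(1-\theta)}.\tag{16}$$

Fix $z=\sqrt{\theta_1\theta_2}\in[\epsilon,r)$ and put $y=\theta_1+\theta_2$, which lies in $[2z,\ r+z^2/r]$. By (16),

$$g(\theta_1)+g(\theta_2)=2r-\epsilon y-\sqrt{1-\epsilon^2}\,\Big(y-y^2+2z^2+2z\sqrt{1-y+z^2}\Big)^{1/2}.$$

The expression in the large parentheses is concave in $y$, and so is its square root. The right side is therefore convex in $y$, and it suffices to check the two endpoints.

At the right endpoint, the value is $g(r)+g(z^2/r)\le g(z^2)$. At the left endpoint, the value is $2g(z)$, and

$$\sqrt{g(z^2)}-\sqrt{2g(z)}=\sqrt{1-r}\,\big(\sqrt{2z}-z\big)-\sqrt{r(1-z)}\,\big(\sqrt2-\sqrt{1+z}\big).$$

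Since $z\ge2r-1$, we have $r(1-z)\le(1-r)(1+z)$. The difference is thus at least

$$\sqrt{1-r}\,\Big[1-\sqrt2\,\big(\sqrt{1+z}-\sqrt z\,\big)\Big].$$

The last bracket increases with $z$ and vanishes at $z=1/8$. ∎

### 5.3 The Exact Guarantee

**Proposition 3.** For $2\le K\le64$,

$$r_K=\frac12\Big(1+\frac1{\sqrt K}\Big).$$

Among all $K\ge2$, the inequality $r_K\ge1-1/e$ holds if and only if $K\le14$.

*Proof.* Let $\epsilon=1/\sqrt K\ge1/8$ and $r=(1+\epsilon)/2$. Every partial product of the $\theta_i$ in Lemma 3 is at least $\epsilon^2$. Applying Lemma 4 repeatedly, and then (16), gives

$$\mu(r)\le r+g_r(\epsilon^2)=r+(r-\epsilon)=1.$$

Hence $r_K\ge r$, and Proposition 2 gives the reverse inequality.

Finally, $1-1/e=0.6321\ldots$, while $\frac12(1+1/\sqrt K)$ equals $0.6336\ldots$ at $K=14$ and $0.6290\ldots$ at $K=15$. Proposition 2 excludes every $K\ge15$. ∎

*Remark.* For $K\le64$, Algorithm 1 thus has the best worst-case guarantee of any location-independent code. This remains so if the competing code knows the rates, with $a_1<a_2$, and knows that only two specified backhaul delays can occur.

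## 6 Limits for Large Clusters

For large $K$, many separated cluster sizes compete for the same storage. We first show that neither coding nor location knowledge removes this competition.

### 6.1 An Information Budget across Scales

**Lemma 5.** Let $V_1,\dots,V_m$ be disjoint, possibly empty, sets of files. Let $\omega\ge4$, and let $\kappa_1,\dots,\kappa_m\le K$ be integers with $\kappa_1\ge\omega$ and $\kappa_{i+1}\ge\omega\kappa_i$. Then

$$\sum_{i=1}^m\frac{\mathbb E\,\mathsf I(V_i;Z^{\kappa_i})}{\kappa_i}\le\begin{cases}1&\text{for location-independent placements,}\\[2pt]4/\pi+O(\omega^{-1/3})&\text{for stationary placements.}\end{cases}$$

The implied constant is absolute.

*Proof.* **(1) Location-independent placements.** Put

$$e_i(k)=\frac1k\,\mathbb E\,\mathsf H(Z^k\mid V_1,\dots,V_i).$$

By exchangeability, and because conditioning reduces entropy, the increments $\mathbb E\,\mathsf H(Z_k\mid Z^{k-1},V_1,\dots,V_i)$ are nonincreasing in $k$. So is their average $e_i(k)$. By (7), the $i$th term of the sum is at most $e_{i-1}(\kappa_i)-e_i(\kappa_i)$. Since $e_i(\kappa_{i+1})\le e_i(\kappa_i)$, the sum is at most $e_0(\kappa_1)\le1$.

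**(2) Stationary placements.** Let $Z[l]$ denote the caches in the square of side $l$ centered at the origin, and now put

$$e_i(l)=\frac1{\rho l^2}\,\mathbb E\,\mathsf H(Z[l]\mid V_1,\dots,V_i).$$

Then $e_0(l)\le1$. For an integer $j\ge1$, a square of side $jl$ is tiled by $j^2$ squares of side $l$. Subadditivity and stationarity give $e_i(jl)\le e_i(l)$.

Let $\eta=\omega^{-1/3}$, and define $R_i$ by $\rho\pi R_i^2=(1+\eta)\kappa_i$. Set $l_1=2R_1$. For $i>1$, let $l_i$ be the least integer multiple of $l_{i-1}$ that is at least $2R_i$. Then

$$l_i\le2\sum_{j\le i}R_j\le\frac{2R_i}{1-\omega^{-1/2}}.$$

By Chebyshev's inequality, the disk of radius $R_i$ contains fewer than $\kappa_i$ SBSs with probability at most $2/(\eta^2\kappa_i)$. On that event, use $\mathsf I(V_i;Z^{\kappa_i})\le\kappa_i$. Otherwise, $Z^{\kappa_i}$ is part of $Z[l_i]$. With (7), this gives

$$\frac{\mathbb E\,\mathsf I(V_i;Z^{\kappa_i})}{\kappa_i}\le\frac{4(1+\eta)}{\pi(1-\omega^{-1/2})^2}\,\big[e_{i-1}(l_i)-e_i(l_i)\big]+\frac2{\eta^2\kappa_i}.$$

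The brackets sum to at most $1$, as before. The last terms sum to at most $2\omega^{2/3}/(\omega-1)$. ∎

### 6.2 The Asymptotic Guarantee

**Proposition 4.** As $K\to\infty$,

$$r_K=(1+o(1))\,\frac{\ln\ln K}{\ln K}.$$

Moreover, for every large $K$ and all rates of the form (3), there are a library of equal-size files and a finite set of backhaul delays with the following property. Every location-independent or stationary placement satisfies

$$\frac{G_\sigma}{G^*_\sigma}\le(\Gamma+o(1))\,\frac{\ln\ln K}{\ln K}$$

at one of these delays. Here $\Gamma=1$ in the location-independent case and $\Gamma=4/\pi$ in the stationary case. The $o(1)$ term depends only on $K$.

*Proof.* For achievability, let $M$ be the least integer with $M^M\ge K$, and take $r=1/M$ in Lemma 3. Since $\prod_i\theta_i\ge M^{-M}$, at most $M-1$ of the $\theta_i$ are below $r$. Only these contribute to (11), and each contributes at most $r$. Hence $\mu(r)\le1$, and

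$$r_K\ge\frac1M=(1+o(1))\,\frac{\ln\ln K}{\ln K}.$$

The upper bound has four steps. We assume throughout that $K$ is large.

**(1) Library and states.** Put

$$\omega=\ln\ln K,\qquad n=\lceil\omega^2\ln K\rceil,\qquad\gamma=\frac n\omega,\qquad m=\Big\lfloor\frac{\ln K}{\ln n}\Big\rfloor-2.$$

Then $m=(1+o(1))\ln K/\ln\ln K$ and $\gamma\ge\omega\ln K$.

Take $n^{m+2}$ files of size $1$. Tier $V_0$ is file $1$. For $1\le j\le m+2$, tier $V_j$ consists of files $n^{j-1}+1,\dots,n^j$. Later tiers are empty. Each file in tier $j$ has popularity $c\,\omega^{-j}$, where $c$ normalizes the total to $1$. Then

$$c\gamma^j\le Q(n^j)\le2c\gamma^j\qquad(0\le j\le m+2).\tag{17}$$

Since $Q(n^{m+2})=1$, it follows that $Q(n^i)\le2/\gamma^2$ for $i\le m$.

For $i=1,\dots,m$, define

$$\Delta_i=\sum_{k\le n^i}\delta_k,\qquad S_i=\sum_{k\le n^i}k\delta_k,$$

and let state $i$ have backhaul delay $B=2a_1\Delta_i$.

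By (3), $a_k$ is a convex function of $H_{k-1}$, and $k\delta_k$ is the slope of its chord over $[H_{k-1},H_k]$. Hence $k\delta_k$ is nondecreasing. For every nonincreasing sequence $\psi$, Chebyshev's sum inequality therefore gives

$$\sum_{k\le n^i}k\delta_k\,\psi(k)\le\frac{S_i}{n^i}\sum_{k\le n^i}\psi(k).\tag{18}$$

**(2) Gain after re-optimization.** In state $i$, store a fraction $n^{-i}$ of each of the first $n^i$ files, and use cluster size $n^i$. Then $t=Q(n^i)$ and $\Psi(t)=t(\Delta_i-S_i/n^i)$. By (5),

$$G_i^*\ge2a_1t\,\frac{S_i}{n^i}-t^2\Delta_i^2.$$

Taking $\psi(k)=1/k$ in (18) gives $\Delta_i\le H_KS_i/n^i$. Also, $n^i\le K/n^2$ implies $\Lambda-H_{n^i}>H_{K-1}-H_{n^i}\ge1$. By (3),

$$\Delta_i\le a_{n^i+1}\le a_1\sqrt{1+H_{n^i}}\le a_1\sqrt{H_K}.$$

The ratio of the subtracted term to the first term is thus at most $tH_K^{3/2}/2\le H_K^{3/2}/\gamma^2=o(1)$. Since $t/n^i\ge c\,\omega^{-i}$,

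$$G_i^*\ge(1-o(1))\,2a_1c\,\omega^{-i}S_i.\tag{19}$$

**(3) Gain of a fixed placement.** In (5), drop $\Psi^2$ and the terms of $\Psi$ with $k>n^i$. Since $t-(t-h_k)^+\le h_k$,

$$G_i\le2a_1\sum_{k\le n^i}\delta_kh_k.\tag{20}$$

Define

$$Y_i(k)=\frac1k\sum_{d\ge0}\omega^{-d}\;\mathbb E\,\mathsf I(V_{i+d};Z^k).$$

By (7) and $\mathsf H(Z^k)\le k$, we have $Y_i(k)\le1$. For files in tiers below $i$, the quantities $\mathsf I(W_f;Z^k)$ are each at most $1$ and sum to at most $\min(k,n^{i-1})$. Therefore (6) gives

$$h_k\le Q\big(\min(k,n^{i-1})\big)+c\,\omega^{-i}\,k\,Y_i(k).\tag{21}$$

For the first term, use (18) with the nonincreasing sequence $\psi(k)=Q(\min(k,n^{i-1}))/k$. The sum of $1/k$ over $n^{j-1}<k\le n^j$ is at most $\ln n$. Hence, by (17),

$$\sum_{k\le n^i}\psi(k)\le\Big[\sum_{j=0}^{i-1}Q(n^j)+Q(n^{i-1})\Big]\ln n\le6c\gamma^{i-1}\ln n.$$

For the second term, let $\kappa_i$ maximize $Y_i(k)$ over the integers $\omega n^{i-1}<k\le n^i$. By (18) with an indicator sequence, the ranks $k\le\omega n^{i-1}$ carry at most $S_i/\gamma$ of the total weight $S_i$. Substituting (21) into (20) now gives

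$$G_i\le2a_1c\,\omega^{-i}S_i\Big[Y_i(\kappa_i)+\frac{6\ln n+1}\gamma\Big].\tag{22}$$

**(4) Summation over states.** The $\kappa_i$ satisfy the hypothesis of Lemma 5. For each $d\ge0$, apply that lemma to the sets $V_{1+d},\dots,V_{m+d}$. Summing with weights $\omega^{-d}$ gives

$$\sum_{i=1}^mY_i(\kappa_i)\le\frac{\Gamma+o(1)}{1-1/\omega}.$$

Moreover, $m(6\ln n+1)/\gamma\le7/\omega=o(1)$. By (19) and (22),

$$\sum_{i=1}^m\frac{G_i}{G_i^*}\le\Gamma+o(1).$$

Some state therefore has ratio at most $(\Gamma+o(1))/m$. ∎

## 7 Numerical Results

The values below are evaluations of the formulas above. They are not simulations.

### 7.1 Worst-Case Values

| $K$ | 2 | 3 | 4 | 7 | 9 | 14 | 15 | 64 |
|---|---|---|---|---|---|---|---|---|
| $r_K$ | 0.854 | 0.789 | 0.750 | 0.689 | 0.667 | 0.634 | 0.629 | 0.563 |

The formula of Proposition 3 does not extend to $K=100$. Take $100$ unit files. Give weight $9$ to the first, weight $3$ to each of the next nine, and weight $1$ to the rest. Before normalization, $z_k=6$ for $1\le k\le9$, $z_k=26$ for $10\le k\le99$, and $z_{100}=126$. Formula (10) gives

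$$\mu(0.55)=0.9\cdot\frac{11}{30}+0.09\cdot\frac{83}{30}+0.01\cdot43.3=1.012>1.$$

Hence $r_{100}<0.55=\frac12(1+1/\sqrt{100})$.

### 7.2 A Zipf Library

Consider $1000$ equal files with Zipf exponent $1$, as in [1]. Let a cache hold ten files, and let $K=4$. Lemma 1 gives the fraction of the optimal gain that each placement retains in all states. The first two rows are the benchmarks of [1].

| Placement | Guaranteed fraction |
|---|---|
| Hit-ratio-maximal | $H_{40}/(4H_{10})\approx0.37$ |
| Non-cooperative | $H_{10}/H_{40}\approx0.68$ |
| Algorithm 1 | at least $0.89$ |

At $r=0.89$, the four layers end after about $3.71$, $6.31$, $8.73$ and $24.80$ files, and occupy the space of $9.84$ files. At $r=1$, they occupy the space of $14.95$ files. A fixed cache of fifteen files therefore matches, in every state, a cache of ten files that is rewritten for free.

## 8 Conclusions and Future Work

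We have studied how much of the gain of cooperative caching survives when the cluster size follows the network state and the placement does not. In the delay model of [1], with divisible files and randomized cluster sizes, the best location-independent guarantee is $\frac12(1+1/\sqrt K)$ for $K\le64$ and $(1+o(1))\ln\ln K/\ln K$ for large $K$. An explicit layered placement attains both.

Three questions remain. The first $K$ at which the exact formula fails lies between $65$ and $100$, and we have not located it. For stationary location-aware codes, the asymptotic constant is bounded only between $1$ and $4/\pi$. Finally, it would be useful to know how the guarantee improves when a small part of each cache can be rewritten between states.
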